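# Regret Lower Bounds for Online Target Tracking under a Daily Budget of Dynamic Programming Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control unit steering a fleet of on/off devices receives a target consumption profile every day and has limited time to compute a policy. The Online Target Tracker (OTT) of Marin Moreno, Brégère, Gaillard and Oudjane needs only four dynamic programming sweeps per day. It assumes that at most $J$ distinct targets occur, and its regret bound is linear in $J$. Since all targets concern the same dynamics, one might hope to share the work between them. We show that this is impossible in the worst case.

We consider the quadratic loss over $T$ days of $N$ steps, with targets revealed one day at a time. Algorithms access the transition kernel only through $S$ matrix–vector products per step and per day, each accurate to $\epsilon$. For deterministic algorithms and arbitrary finite state spaces, the minimax regret is
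$$\Theta\Big(\frac{NJ}{S}\log\big(1+\min\{T/J,\,N\}\big)\Big)$$
when $N$ is large, $4\le S\le N^{1/10}$ and $2^{-\sqrt N}\le\epsilon\le 1/(N^2T)$. For randomized algorithms we prove the lower bound $\Omega(NJ/S^3)$ when $S^4\log(SJ/\epsilon)$ is at most a small multiple of $N$. For fixed $S$ and $\epsilon$, unrestricted targets can therefore force linear regret for a number of days exponential in $N$. The hard devices are abstract Markov decision processes, not physical water-heaters.

**Keywords:** Demand-side management, Online learning, Oracle complexity, Markov decision process

## 1 Introduction

Flexible devices such as water-heaters can help balance a power grid if their aggregate consumption follows a target profile. The target depends on renewable production and on inflexible demand, so the control signal has to be recomputed every day.

Marin Moreno et al. [1] model each device as a finite-horizon Markov decision process (MDP) and study the regret of this daily computation. They note that solving each day's problem afresh takes about $\sqrt T$ iterations per day to reach regret of order $\sqrt T$. To obtain a constant daily cost, they assume that the targets take only $J$ values. Their algorithm, OTT, stores one policy per target and improves it whenever that target occurs. For the quadratic loss, their Proposition 4.2 bounds the regret due to incomplete optimization by $O(N^3J\log^2T)$. If the kernel is known, their proof gives $O(N^2J)$.

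Keeping $J$ separate solutions looks wasteful. Every daily problem is a projection onto the same polytope in $\mathbb R^N$, and $J$ may be much larger than $N$. We ask whether a better method could learn this polytope once and dispense with the finite menu of targets. Our results concern algorithms that access the kernel through a bounded number of finite-accuracy products, defined in Section 2.

- We determine the minimax regret of deterministic algorithms up to a constant, in the parameter range of Theorem 4.1. With four sweeps per day it is of order $NJ\log(1+\min\{T/J,N\})$. Logarithmic growth in time is unavoidable at first, and it stops once the number of days per target is polynomial in $N$.
- We show that randomization does not remove the factor $J$, even for $J$ exponential in $N$ when $S$ and $\epsilon$ are fixed (Theorem 4.4). The hard targets are exactly reachable, and the number of states is polynomial in $S$, $J$ and $1/\epsilon$.
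- We give an algorithm attaining the deterministic rate. Its $J$-dependent term is unchanged when the kernel is estimated from data (Proposition 4.2).

### 1.1 Problem Context

A device has a finite state space $\mathcal X$, actions $\mathcal A=\{0,1\}$, and an indicator $\varphi:\mathcal X\to\{0,1\}$ of being On. A day has $N\ge2$ steps. For $n\in[N]:=\{1,\dots,N\}$, the kernel at step $n$ is a stochastic matrix $P_n$ with rows indexed by $\mathcal X\times\mathcal A$ and columns indexed by $\mathcal X$. From a fixed initial law $\mu_0$, a policy $\pi$ induces the distributions and the consumption profile
$$\mu^\pi_n(x,a)=(P_n^\top\mu^\pi_{n-1})(x)\,\pi_n(a|x),\qquad c_n(\pi)=\sum_{x,a}\mu^\pi_n(x,a)\varphi(x).$$
The reachable profiles form a polytope $\mathcal C\subset[0,1]^N$. History-dependent policies reach no further profiles, since each has the same state-action marginals as some Markov policy [2, Section 5.5].

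On day $t$ the control unit receives $\gamma^t\in[0,1]^N$ and broadcasts a policy $\pi^t$. With $\|\cdot\|$ the Euclidean norm and $f^*(\gamma):=\min_{c\in\mathcal C}\|c-\gamma\|^2$, the regret is
$$R_T:=\sum_{t=1}^T\Big(\|c(\pi^t)-\gamma^t\|^2-f^*(\gamma^t)\Big).\tag{1}$$
This is the regret of [1] for the quadratic loss. Each summand lies in $[0,N]$. Throughout, $1\le J\le T$ bounds the number of distinct targets, and $c_0,C>0$ denote absolute constants.

### 1.2 Related Work

Convex objectives over MDPs have been optimized by Frank–Wolfe [3] and by mirror descent [4], on which OTT builds. Wu et al. [5] prove regret lower bounds for objectives that change between episodes. Their obstacle is a lack of samples, whereas ours persists with unlimited samples.

Our deterministic bound uses a resisting oracle in the sense of Nemirovski and Yudin [6]. Its $1/k$ decay comes from the simplex example known for linear minimization oracles [7, 8]. That example does not by itself cover OTT, whose regularized steps are more powerful than linear minimization. Lower bounds for value iteration appear in [9].

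The closest work is that of Kornowski and Shamir [10], who study a single matrix game accessed by products on both sides. Related algorithms are given in [11], and related lower bounds in [12, 13]. Our randomized construction uses a telescoping chain as in [10], and its exponent $3$ is the one their bound gives for squared distances. These works treat one objective. We know of no earlier lower bound for many objectives sharing one stochastic matrix, which is the main difficulty here.

We also borrow the tolerance model and the second-moment argument of statistical query theory [14, 15], and the progressive disclosure technique for randomized algorithms [16].

## 2 General Problem Formulation

Dynamic programming uses the kernel in two ways: it propagates values backward and distributions forward.

**Definition 2.1.** An *$\epsilon$-accurate product* with $P_n$ is one of the following.

- A *backward request* submits any $v\in\mathbb R^{\mathcal X}$ and receives a vector within $\epsilon\|v\|_\infty$ of $P_nv$ in $\ell_\infty$.
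- A *forward request* submits any $\nu\in\mathbb R^{\mathcal X\times\mathcal A}$ and receives a vector within $\epsilon\|\nu\|_1$ of $P_n^\top\nu$ in $\ell_1$.

An *$S$-sweep algorithm* knows $\mathcal X,\varphi,\mu_0$ and the numerical parameters, but not the future targets or their menu. After receiving $\gamma^t$, it adaptively requests at most $S$ products with each $P_n$ and then broadcasts $\pi^t$. Its memory and its other computations are unlimited. Its guarantees must hold for all admissible answers.

OTT performs two backward and two forward sweeps per day and does not use the menu in advance. Run on $\epsilon$-accurate products, it is a deterministic $4$-sweep algorithm. The model also allows acceleration, warm starts, interpolation between targets, and arbitrary processing of all past value tables and distributions. It excludes algorithms that read the entries of the kernel.

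In our lower bounds the products are taken with the true kernel, up to $\epsilon$. This corresponds to observing infinitely many devices in [1], where only the optimization term of the regret remains.

**Remark 2.2.** Some limit on accuracy is needed. The entries of an empirical kernel are multiples of $1/m$ for an integer $m$. Number the states $1,2,\dots$ and take $v(x)=(m+1)^{-x}$. A single exact product then displays every row of $mP_n$ in base $m+1$.

## 3 Offline Optimization Setting

We first describe a solver for one target. A *call* at a price $\lambda\in[-1,1]^N$ approximately minimizes $\langle\lambda,c\rangle$ over $\mathcal C$, using one backward and one forward sweep. The solver alternates between Frank–Wolfe and the ellipsoid method on the dual problem, with at most one call per iteration. It outputs the best mixture of the responses obtained so far.

**Proposition 3.1.** *For any target $\gamma$, after $k\ge1$ iterations with $\epsilon$-accurate products, the solver outputs a policy $\pi$ with*
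$$\|c(\pi)-\gamma\|^2-f^*(\gamma)\le e(k)+12\epsilon N^2,\qquad e(k):=C\,\frac Nk\min\Big\{1,\frac{N^5}{k}\Big\}.$$

Both methods are classical [7, 17, 18]. Appendix A checks that they tolerate inexact products.

## 4 Online Learning Setting: the Cost of Changing Targets

Let $R^*$ be the smallest regret that a deterministic $S$-sweep algorithm can guarantee over all finite devices with $N$ steps, all sequences of $T$ targets taking at most $J$ values, and all $\epsilon$-accurate answers.

**Theorem 4.1 (Main result).** *Let $N$ exceed an absolute constant, and let $4\le S\le N^{1/10}$ and $2^{-\sqrt N}\le\epsilon\le1/(N^2T)$. Then*
$$R^*=\Theta\Big(\frac{NJ}{S}\log\big(1+\min\{T/J,N\}\big)\Big),$$
*with absolute implied constants.*

Subsections 4.1 and 4.2 give the two bounds.

### 4.1 Bounding the Regret from Above

Let $B=\lfloor S/4\rfloor$, and let epoch $r\ge0$ consist of the days $2^r\le t<2^{r+1}$.

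**Algorithm 1**

1. At the start of each epoch, start a fresh *background run* of the solver for every target already seen. Each day, give a total of $B$ iterations to these runs in round-robin order.
2. If today's target first appeared in the current or the previous epoch, give $B$ iterations to a separate run started at its first appearance. Broadcast the output of that run.
3. Otherwise, broadcast the output of this target's background run from the previous epoch.

The algorithm makes at most $2B$ calls per day, hence at most $S$ sweeps.

**Proposition 4.2.** *Let $S\ge4$, and suppose that the products of day $t$ are $\epsilon_t$-accurate, with $(\epsilon_t)$ nonincreasing. Algorithm 1 satisfies*
$$R_T\le C\,\frac{NJ}{S}\log\big(1+\min\{T/J,N\}\big)+12N^2\sum_{t=1}^T\epsilon_{\lceil t/4\rceil}.$$

The proof is in Appendix A. The proposition also covers the setting of [1], where the kernel is estimated from the noise of $M$ devices per day. A product with the empirical kernel is accurate to the largest $\ell_1$ error of a row. Standard concentration [19] then makes the last term $\tilde O\big(N^2(1+\sqrt{|\mathcal X|T/M})\big)$ with high probability. We have not optimized this statistical term and do not claim that it improves on [1].

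### 4.2 Bounding the Regret from Below

**Proposition 4.3.** *Let $0<\epsilon\le1/N$, and let $K>S\ge1$ be integers with $K^3\log(1/\epsilon)+\log J\le c_0N$. For every deterministic $S$-sweep algorithm, there are a device with $J^{O(1)}\epsilon^{-O(K^3)}$ states, a sequence of at most $J$ distinct targets, and $\epsilon$-accurate answers such that*
$$R_T\ge c_0\,\frac{NJ}{S}\log\big(1+\min\{T/J,K/S\}\big).$$

The proof, in Appendix B, has two parts. Work done for earlier targets must be useless for the next one, although it may amount to far more than $N$ sweeps. Then each sweep spent on the current target must uncover at most one of many nearly orthogonal profiles that have to be averaged.

*Proof of Theorem 4.1.* The upper bound follows from Proposition 4.2, since $N^2T\epsilon\le1\le NJ/S$.

For the lower bound, take $K=\lfloor N^{1/7}\rfloor$. The hypotheses give $\log J\le\log(1/\epsilon)\le\sqrt N$, so Proposition 4.3 applies for large $N$, with $K/S\ge N^{1/30}$. Finally,
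$$30\log\big(1+\min\{T/J,N^{1/30}\}\big)\ge\log\big(1+\min\{T/J,N\}\big).\qquad\square$$

### 4.3 Randomized Algorithms

**Theorem 4.4.** *Let $S\ge1$, $0<\epsilon\le1/2$ and $S^4\log(SJ/\epsilon)\le c_0N$. There is a distribution over devices with $(SJ/\epsilon)^{O(1)}$ states and over sequences of at most $J$ distinct targets, all in $\mathcal C$, together with a rule for $\epsilon$-accurate answers, such that every randomized $S$-sweep algorithm has*
$$\mathbb E R_T\ge c_0\,\frac{NJ}{S^3}.$$
*The device and the targets are drawn before the first day, independently of the algorithm.*

The proof is in Appendix C.

Taking $J=T$ shows what happens without a finite menu. For fixed $S$, the expected regret can be a constant fraction of the trivial bound $NT$ for every $T\le(\epsilon/S)e^{c_0N/S^4}$. For deterministic algorithms, Proposition 4.3 gives regret $\Omega(NT/S)$. So when $\epsilon\le1/N$ and $N\ge CT^{3/2}\log(1/\epsilon)$, regret $O(N\sqrt T)$ requires $\Omega(\sqrt T)$ sweeps per day. In this range, the cost of solving each day afresh is optimal.

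## 5 Hard Device Model

A device with a single decision would not give the factor $J$. Its profile is a linear function of the law of that decision, and $N$ backward sweeps reveal this function. We therefore place an unknown transition between two decisions.

### 5.1 Dynamics of the Device

Let $\mathbb F$ be the field with $q=2^\ell$ elements. Let $Z$ be the set of the $q^2$ *lines* $z(s)=z_0+z_1s$ over $\mathbb F$. Let $I$ be a set of $2^h$ *addresses*. Put $b=\lfloor N/4\rfloor$ and assume $h+\ell\le N/4$. A day has four phases.

1. The first $h$ actions spell an address $i\in I$.
2. The device moves to a line $z$ drawn from row $i$ of a hidden stochastic matrix $H$.
3. The next $\ell$ actions spell a *key* $s\in\mathbb F$, which may depend on $z$.
4. The device ignores its actions and plays a public On/Off pattern of length $3b$. The pattern is determined by $s$, $z(s)$ and possibly a fair coin.

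The device is Off at all other steps. Storing the partial strings in the state gives an MDP with $O(|I|+q^3)$ states.

The matrix $H$ is a block of $P_{h+1}$, and everything else may be disclosed to the algorithm. It therefore suffices to answer at most $S$ requests with $H$ per day. We normalize them so that $\|v\|_\infty\le1$ and $\|\nu\|_1\le1$, and answer within absolute error $\epsilon$. We write $|\nu|(E)=\sum_{i\in E}|\nu(i)|$.

We count each broadcast as one more forward request, whose vector is the address law of the policy and whose answer is not shown.

Encode On as $+1$ and Off as $-1$. Let $\chi(s,y)\in[-1,1]^{3b}$ be the expected pattern for key $s$ when $z(s)=y$. A vector $\Gamma\in[-1,1]^{3b}$ defines the target equal to $(1+\Gamma)/2$ during phase 4 and to $0$ elsewhere. The loss of a policy is then
$$\frac b4\Delta^2,\qquad\text{where }\ \Delta:=\frac1{\sqrt b}\,\big\|\mathbb E\,\chi(s,z(s))-\Gamma\big\|.\tag{2}$$

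### 5.2 Two Properties of the Construction

The patterns identify keys through nearly orthogonal *signatures*.

**Lemma 5.1.** *If $\ell\le\kappa^2b/3$, there are $u_s\in\{\pm1\}^b$, $s\in\mathbb F$, with $|\langle u_s,u_{s'}\rangle|\le\kappa b$ for all $s\ne s'$.*

*Proof.* For independent uniform vectors, Hoeffding's inequality bounds the failure probability by $q^2e^{-\kappa^2b/2}<1$. $\square$

Let $U$ be the uniform law on $Z$, and let $U_{s,y}$ be the uniform law on the lines with $z(s)=y$. We write $Uv$ and $U_{s,y}v$ for the corresponding expectations of $v$. The next lemma says that the row $U_{s,y}$ looks like $U$ under every other key, and under most backward requests.

**Lemma 5.2.**
*(a) Under $U$, and under $U_{s',y'}$ with $s'\ne s$, the value $z(s)$ is uniform on $\mathbb F$.*
*(b) If $\|v\|_\infty\le1$, at most $q/\epsilon^2$ of the $q^2$ pairs $(s,y)$ satisfy $|U_{s,y}v-Uv|>\epsilon$.*

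*Proof.* Two points with distinct abscissae determine exactly one line. Hence the variables $z(s)$ are uniform and pairwise independent under $U$, which gives (a).

The spaces of centered functions of $z(s)$, for $s\in\mathbb F$, are therefore mutually orthogonal in $L^2(U)$. The projection of $v$ onto the space indexed by $s$ is $z\mapsto U_{s,z(s)}v-Uv$. Bessel's inequality gives $q^{-1}\sum_{s,y}(U_{s,y}v-Uv)^2\le1$, which implies (b). $\square$

## 6 Conclusion and Future Works

For algorithms restricted to finite-accuracy products with the kernel, the factor $J$ in the regret of OTT cannot be removed in the worst case. In the range of Theorem 4.1, the best deterministic cost per target with four daily sweeps is of order $N\log(1+\min\{T/J,N\})$.

Several questions remain open. We do not know whether randomized algorithms must pay the logarithm, or whether it is necessary with polynomially many states. Our bounds do not cover a menu of size $J$ announced before the first day. They are also asymptotic, with constants that are uninformative at the value $N=144$ used in [1]. Finally, the physical water-heater model may allow sharing between targets. By our results, a method achieving this through kernel products would have to exploit properties of that model.

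## Appendix A Proofs of Propositions 3.1 and 4.2: Upper Bounds

### Step 1: One call

Put $\eta=4\epsilon N^2$. A *near-flow* is a sequence $(\tilde\mu_n)$ of probability vectors on $\mathcal X\times\mathcal A$ such that $\tilde\mu_0=\mu_0$ and the state marginal of each $\tilde\mu_n$ is within $2\epsilon$ of $P_n^\top\tilde\mu_{n-1}$ in $\ell_1$. Near-flows form a convex set.

Let $\tilde c$ be the profile of a near-flow, and let $\pi_n(a|x)\propto\tilde\mu_n(x,a)$. By induction, $\|\mu_n^\pi-\tilde\mu_n\|_1\le2\epsilon n$. Hence
$$\|c(\pi)-\tilde c\|_1\le\eta/2,\qquad\|c(\pi)-\gamma\|^2\le\|\tilde c-\gamma\|^2+\eta.\tag{A1}$$

Given $\lambda\in[-1,1]^N$, run backward induction for the costs $\lambda_n\varphi$, clipping each answer to the range of the submitted vector. All values are bounded by $N$, so each step has error at most $\epsilon N$. The greedy policy is exactly optimal for costs perturbed by at most $\epsilon N$ per step. It is therefore $2\epsilon N^2$-optimal for the true costs.

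Propagate this policy forward, replacing each answer by an $\ell_1$-nearest probability vector. The result is a near-flow. By (A1), its profile $\tilde c\in[0,1]^N$ satisfies
$$\langle\lambda,\tilde c\rangle\le\min_{c\in\mathcal C}\langle\lambda,c\rangle+\eta.\tag{A2}$$

The solver outputs the policy of the mixture of returned near-flows whose profile is closest to $\gamma$. Write $f(c)=\|c-\gamma\|^2$ and $f^*=f^*(\gamma)$. By (A1), it suffices to find a convex combination of returned profiles with $f\le f^*+2\eta+e(k)$.

### Step 2: Frank–Wolfe iterations

Start from any $c^0\in[0,1]^N$. At iteration $m\ge0$, call $\lambda=c^m-\gamma$ and set $c^{m+1}=c^m+\theta_m(\tilde c-c^m)$, where $\theta_m=2/(m+2)$.

By (A2) and convexity, $g_m:=f(c^m)-f^*-2\eta$ satisfies
$$g_{m+1}\le(1-\theta_m)g_m+\theta_m^2N.$$
Since $\theta_0=1$, induction gives $g_m\le4N/(m+2)$ for all $m\ge1$.

### Step 3: Ellipsoid iterations

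Start from the ball of radius $\sqrt N$ centered at $0$. If the current center lies outside $[-1,1]^N$, cut parallel to a violated face. Otherwise, call the center $\lambda_i$, receive $\tilde c_i$, and define the concave function
$$\psi_i(\lambda)=2\langle\lambda,\tilde c_i-\gamma\rangle-\|\lambda\|^2.$$
By (A2), $\psi_i(\lambda_i)\le f^*+2\eta$. If $\nabla\psi_i(\lambda_i)=0$, then $f(\tilde c_i)=\psi_i(\lambda_i)$ and we are done. Otherwise, discard the half-space $\langle\nabla\psi_i(\lambda_i),\lambda-\lambda_i\rangle<0$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$ [17].

After $m$ cuts, let $\hat c$ be the projection of $\gamma$ onto the convex hull of the $\tilde c_i$, and let $\lambda^*=\hat c-\gamma$. The projection inequality gives $\psi_i(\lambda^*)\ge f(\hat c)$ for every $i$.

Put $\theta=\sqrt N\,e^{-m/(2N(N+1))}$ and suppose $\theta\le1$. The set $(1-\theta)\lambda^*+\theta[-1,1]^N$ lies in the cube and has larger volume than the current ellipsoid. One of its points $\lambda'$ was therefore discarded at some call $i$. Since $\psi_i\ge-3N$ on the cube and $f(\hat c)\le N$, concavity gives
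$$f(\hat c)-4\theta N\le\psi_i(\lambda')\le\psi_i(\lambda_i)\le f^*+2\eta.$$
The resulting bound on $f(\hat c)$ is trivial if $\theta>1$. Using $e^{-x}\le x^{-2}$, we get $4\theta N\le CN^6/m^2$. Alternating the two methods, with Frank–Wolfe first, proves Proposition 3.1. $\square$

### Final step: The online bound

The policy of day $t$ uses only products made after day $t/4$. The accuracy terms therefore sum to at most $12N^2\sum_t\epsilon_{\lceil t/4\rceil}$.

A target occurring $T_j$ times contributes, through rule 2, at most
$$\sum_{\tau\le T_j}e(B\tau)\le\frac{CN}{B}\log\big(1+\min\{T_j,N\}\big).$$
By concavity, the sum over targets is at most $C(NJ/B)\log(1+\min\{T/J,N\})$.

Epoch $r$ has $J_r\le\min\{J,2^r\}$ background runs, and each receives at least $B2^r/(2J_r)$ iterations. Their outputs are used on at most $2^{r+1}$ days. They contribute at most
$$\frac{CN}{B}\min\{J,2^r\}\,\min\{1,N^5J2^{-r}\}.$$
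The sums over $2^r\le J$ and over $2^r>N^5J$ are geometric and total $O(NJ/B)$. At most $1+\log_2\min\{T/J,N^5\}$ other epochs occur, each contributing $O(NJ/B)$. Since $B\ge S/8$, Proposition 4.2 follows. $\square$

## Appendix B Proof of Proposition 4.3: Deterministic Lower Bound

### Preliminaries

Let $D$ be the power of two with $8/\epsilon\le D<16/\epsilon$, and put $\rho=\frac12D^{-K}$. Let $\ell=d+1$ be the smallest integer such that
$$q=2^\ell>9J^2K/\epsilon^2,\qquad d\ge2^{12}K^2\log(K/\rho).\tag{B1}$$
Take $I=\mathbb F\times[D^K]$, and write $I_s=\{s\}\times[D^K]$.

Both $\ell$ and $h$ are $O(K^3\log(1/\epsilon)+\log J)$. For small $c_0$, we therefore have $h+\ell\le N/4$, and Lemma 5.1 applies with $\kappa=1/2$. The number of states is as claimed.

Identify each $y\in\mathbb F$ with a pair made of a *flag* $\sigma(y)\in\{\pm1\}$ and a *word* $w(y)\in\{\pm1\}^d$. Let $r=\lfloor b/d\rfloor$, so that $b/2\le rd\le b$. Define
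$$\chi(s,y)=\big(u_s,\ \sigma(y)\mathbf 1_b,\ w(y)\text{ repeated }r\text{ times}\big),\qquad\Gamma^s=\big(u_s,\ \mathbf 1_b,\ \mathbf 0_{rd}\big).$$
Both vectors are padded with $-1$ to length $3b$.

The adversary plays $J$ periods of
$$\tau_0=\min\{\lfloor T/J\rfloor,\lfloor K/(S+1)\rfloor\}\ge1$$
days, with one target per period. A period contains at most $K$ requests, including broadcasts. After the last period, the adversary repeats the last target and answers exactly.

It maintains a provisional matrix whose rows are initially all equal to $U$. At each request it first updates this matrix and then returns the exact product with it.

### Step 1: Choosing a fresh target

At the start of a period, call a pair $(s,y)$ *exposed* if $|U_{s,y}v-Uv|>\epsilon$ for some earlier backward request $v$. Exclude the following keys.

- Keys with more than $q/4$ exposed pairs. By Lemma 5.2(b), there are at most $4JK/\epsilon^2$ of them.
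- Keys with $|\nu|(I_s)>\epsilon/(4J)$ for some earlier forward request $\nu$. There are at most $4J^2K/\epsilon$ of them.
- Keys used in earlier periods. There are fewer than $J$.

By (B1), some key $s$ remains. The target of the period is $\Gamma^s$.

Let $Y$ be the set of $y$ such that $\sigma(y)=1$ and $(s,y)$ is not exposed. Then $|Y|\ge q/4$. Let $I^\circ=I_s$ be the set of *open* addresses. The provisional row of an open address is always $U_{s,Y}$, the average of $U_{s,y}$ over the current set $Y$.

### Step 2: Answering requests

*Backward request $v$.* Partition $[-1,1]$ into at most $D$ intervals of length at most $\epsilon$. Replace $Y$ by a largest subset on which $U_{s,y}v$ lies in a single interval. Throughout the period $|Y|\ge(q/4)D^{-K}$, so the words of $Y$ have density at least $\rho$ in $\{\pm1\}^d$.

*Forward request $\nu$.* Split $I^\circ$ into $D$ equal parts, and keep open only a part of smallest $|\nu|$-mass. This mass is at most $1/D$. Choose $y\in Y$ whose word has inner product at least $-d/(2K)$ with every word chosen earlier in the period. Permanently set the rows of the other parts to $U_{s,y}$.

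Such a $y$ exists. By Hoeffding's inequality and (B1), the forbidden words have density at most $Ke^{-d/(8K^2)}<\rho$.

At the end of the period $I^\circ$ is nonempty, since it has been split at most $K$ times. Permanently set its rows to $U_{s,Y}$. Let $H$ be the matrix obtained after all $J$ periods.

### Step 3: All answers are accurate for $H$

The provisional matrix used for an answer differs from $H$ on only two kinds of rows.

First, there are the addresses still open. Their provisional and final rows are both averages of laws $U_{s,y}$ with $y$ in the current set $Y$. For a backward request, the two values lie in one interval of length at most $\epsilon$. For a forward request, these rows have mass at most $1/D\le\epsilon/8$.

Second, there are the sets $I_{s'}$ whose keys are chosen in later periods. Their provisional rows equal $U$, and their final rows are averages over unexposed pairs. For a backward request, the error is thus at most $\epsilon$. For a forward request, their total mass is at most $J\cdot\epsilon/(4J)=\epsilon/4$.

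Two probability vectors differ by at most $2$ in $\ell_1$, so every forward error is at most $3\epsilon/4$. All answers are admissible. Since the algorithm is deterministic, it behaves in the same way on the fixed device $H$ with these targets and answers.

### Step 4: The optimal loss is small

Consider the policy that selects an address still open at the end of the period and then selects the key $s$. It matches the first two blocks of $\Gamma^s$ exactly. Its mean word $\bar w$ is the average over a set of density at least $\rho$. For $w$ uniform on that set, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
$$e^{\|\bar w\|^2}\le\mathbb E\,e^{\langle\bar w,w\rangle}\le\rho^{-1}e^{\|\bar w\|^2/2}.$$
Hence $\|\bar w\|^2\le2\log(1/\rho)$. By (B1), the optimal loss is at most
$$\frac r4\|\bar w\|^2\le\frac{b\log(1/\rho)}{2d}\le\frac{b}{2^{13}K}.\tag{B2}$$

### Step 5: The loss of a broadcast is large

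Consider day $\tau$ of the period, just after the broadcast has been processed as a request. The words chosen so far are $w_1,\dots,w_k$, with $1\le k\le(S+1)\tau\le K$. Every convex combination of them satisfies
$$\Big\|\sum_jx_jw_j\Big\|^2\ge d\sum_jx_j^2-\frac d{2K}\ge\frac d{2k}.\tag{B3}$$

Let $(i,z,s')$ be the address, line and key under the broadcast policy and the matrix $H$. Define $\Delta$ by (2).

In the first block, $\langle u_s,u_s-\mathbb Eu_{s'}\rangle\ge\frac b2\mathbb P(s'\ne s)$. By Cauchy–Schwarz, $\mathbb P(s'\ne s)\le2\Delta$. The second block gives $\mathbb P(\sigma(z(s'))=-1)\le\Delta/2$.

If $i\notin I_s$, then $z(s)$ is uniform by Lemma 5.2(a). Therefore
$$\tfrac12\mathbb P(i\notin I_s)\le\mathbb P\big(\sigma(z(s))=-1\big)\le2\Delta+\Delta/2.$$
Also $\mathbb P(i\in I^\circ)\le1/D$. So the event $\{i\in I_s\setminus I^\circ,\ s'=s\}$ fails with probability $\alpha\le7\Delta+1/D$.

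On this event the word played is one of $w_1,\dots,w_k$. By (B3),
$$\big\|\mathbb E\,w(z(s'))\big\|\ge(1-\alpha)\sqrt{\frac d{2k}}-\alpha\sqrt d\ge\sqrt d\Big(\frac1{\sqrt{2k}}-2\alpha\Big).$$
The third block bounds the left side by $\Delta\sqrt{b/r}\le\Delta\sqrt{2d}$. Thus
$$16\Delta\ge\frac1{\sqrt{2k}}-\frac2D\ge\frac1{2\sqrt k},$$
where we used $2/D\le1/(4N)\le1/(5\sqrt k)$. By (2), the loss is at least $b/(2^{12}k)$.

### Final step

Subtracting (B2), day $\tau$ of each period has regret at least $b/(2^{13}(S+1)\tau)$. The remaining days have nonnegative regret. Hence
$$R_T\ge\frac{bJ}{2^{13}(S+1)}\log(1+\tau_0).$$
Since $1+\min\{T/J,K/S\}\le2\tau_0+3\le(1+\tau_0)^3$, the proposition follows. $\square$

## Appendix C Proof of Theorem 4.4: Randomized Lower Bound

### Preliminaries

Put $K=2S+3$ and $\kappa=1/(16K^2)$. Let $q$ be the smallest power of two with $q\ge2^{12}J^2K^6/\epsilon^2$. Fix a subset $\mathbb F_0\subset\mathbb F$ of density $\delta\in(\kappa/2,\kappa]$.

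The address set consists of $JK$ disjoint groups of $q$ addresses, padded to a power of two. For small $c_0$, the hypothesis ensures that $h+\ell\le N/4$ and that Lemma 5.1 applies.

Let $\sigma(y)=1$ if $y\in\mathbb F_0$ and $\sigma(y)=-1$ otherwise. Define
$$\chi(s,y)=\Big(\tfrac12(u_s-u_y),\ \sigma(y)\mathbf 1_b,\ -\mathbf 1_b\Big).$$
The first block is realized by playing $u_s$ or $-u_y$ according to the fair coin.

For each day $j\le J$, independently, draw a *chain* $s_0,\dots,s_K$ of independent uniform elements of $\mathbb F_0$. Its $k$-th *link*, for $k\in[K]$, has an address $i_k$ drawn uniformly from a group reserved for that link. Row $i_k$ of $H$ is $U_{s_{k-1},s_k}$. Rows belonging to no link equal $U$. The target of the day is
$$\Gamma=\Big(\tfrac1{2K}(u_{s_0}-u_{s_K}),\ \mathbf 1_b,\ -\mathbf 1_b\Big).$$

This target is reachable. Choose $k$ uniformly, then the address $i_k$ and the key $s_{k-1}$. The flag is always $1$, and the first block telescopes.

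After day $J$, we repeat the last target and answer exactly.

### Step 1: Disclosing the chain from both ends

Number the requests of day $j$ by $m=1,\dots,S+1$. The broadcast is request $S+1$, and unused requests are filled with zero vectors.

At request $m$, the *disclosed* links are those of earlier days, together with the links $k\le m$ and $k\ge K+1-m$ of the current day. The provisional matrix has the true rows at disclosed links and the row $U$ elsewhere. The oracle returns the provisional product if it is $\epsilon$-accurate for $H$, and the exact product otherwise. Its answers are thus always admissible.

Consider the ideal run in which provisional products are always returned, and condition on the algorithm's random seed. Request $m$ is a function of earlier chains, of the keys $s_0,\dots,s_{m-1}$ and $s_{K-m+1},\dots,s_K$, and of addresses already disclosed. It is therefore independent of the two keys and of the address of every link undisclosed at request $m$.

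Let $\mathcal G$ be the event that the following three statements hold in the ideal run.

1. All $J(K+1)$ keys are distinct.
2. For every backward request $v$ and every undisclosed link with row $U_{s,y}$, we have $|U_{s,y}v-Uv|\le\epsilon$.
3. For every forward request $\nu$, including broadcasts, the undisclosed links have total $|\nu|$-mass at most $\epsilon/(16K)$.

There are at most $JK$ requests and $JK$ links. By Lemma 5.2(b), a given request and link violate statement 2 with probability at most $1/(\epsilon^2\delta^2q)$. The mass in statement 3 has expectation at most $1/q$. A union bound and Markov's inequality give
$$\mathbb P(\mathcal G^c)\le\frac{(2JK)^2}{\delta q}+\frac{(JK)^2}{\epsilon^2\delta^2q}+\frac{16JK^2}{\epsilon q}\le\frac12.$$
On $\mathcal G$, all provisional answers are admissible, so the real and ideal runs coincide.

### Step 2: The middle link is needed

Fix an outcome in $\mathcal G$ and a day $j\le J$. Link $S+2$ is still undisclosed at the broadcast. Let $\Sigma=\{s_0,\dots,s_{S+1}\}$ be the set of keys before this link.

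Let $(i,z,s)$ be the address, line and key under the broadcast policy. Put $y=z(s)$ and define $\Delta$ by (2). The second block gives $\mathbb P(y\notin\mathbb F_0)\le\Delta/2$.

Fix $a\in\Sigma$ and condition on an address other than $i_{S+2}$. If its row is a link starting at $a$, then $z(a)\in\Sigma$, because all keys are distinct. Otherwise $z(a)$ is uniform by Lemma 5.2(a). In both cases, $z(a)\in\mathbb F_0\setminus\Sigma$ has probability at most $\delta$.

A union bound over $a$, which covers any dependence of the key on the line, gives
$$\mathbb P(s\in\Sigma,\ y\notin\Sigma)\le\frac\Delta2+\mathbb P(i=i_{S+2})+K\delta\le\frac\Delta2+\frac1{8K}.\tag{C1}$$

Let $\lambda=\sum_{a\in\Sigma}u_a$. Lemma 5.1 gives $\|\lambda\|^2\le b(|\Sigma|+1)\le bK$ and
$$\big|\langle\lambda,u_x\rangle/b-\mathbb 1\{x\in\Sigma\}\big|\le\frac1{16K}\qquad\text{for all }x\in\mathbb F.$$
Write $\Gamma_1$ and $\chi_1$ for the first blocks. Since $s_0\in\Sigma$ and $s_K\notin\Sigma$, we have $\langle\lambda,\Gamma_1\rangle/b\ge7/(16K)$. On the other hand, by (C1),
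$$\frac{\langle\lambda,\mathbb E\chi_1\rangle}{b}\le\frac12\mathbb P(s\in\Sigma,\ y\notin\Sigma)+\frac1{16K}\le\frac\Delta4+\frac1{8K}.$$
Subtracting and applying Cauchy–Schwarz yields
$$\frac5{16K}-\frac\Delta4\le\sqrt K\,\Delta,\qquad\text{hence}\qquad\Delta\ge\frac1{4K^{3/2}}.$$

### Final step

On $\mathcal G$, each of the first $J$ days has loss at least $b/(64K^3)$, while its optimal loss is zero. Regret is always nonnegative, so
$$\mathbb ER_T\ge\frac{bJ}{128K^3}\ge c_0\frac{NJ}{S^3}.\qquad\square$$
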